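\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}

\title{What does parameter averaging in SGD minimize?\\ A second-order analysis of objective smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient noise smooths the objective of stochastic gradient descent (SGD). \citet{nitanda} bounded the distance from averaged SGD with step size $\eta$ to the minimizer of the objective smoothed by one step of noise. With bounded curvature their bound is $O(\gamma+\eta)$, where $\gamma$ measures the roughness left after smoothing. We identify the leading term of this error. For nondegenerate noise, averaged SGD follows a wider, Gaussian smoothing of width $\sqrt\eta$. Under Cram\'er's condition it reaches the minimizer of this smoothing up to $\tilde O((\gamma+\eta)^2/\sqrt\eta)$, and no centered smoothing kernel achieves a better order, apart from the logarithm. For discrete noise and $\gamma=0$ we obtain $\tilde O(\eta^{4/3})$. The noise may depend on the parameter, and we assume neither convexity nor a third derivative. For ripples as narrow as one SGD step, we improve the error from $O(\gamma)$ to $\tilde O(\gamma^2)$. This extends the range in which averaging provably helps from $\gamma\ll\eta^{1/2}$ to $\gamma\ll\eta^{1/4}$, up to a logarithm, and the exponent $1/4$ is sharp.
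\end{abstract}

\section{INTRODUCTION}
Averaging the iterates of stochastic gradient descent (SGD) is a classical way to reduce variance \citep{ruppert,polyak}. With a constant step size it also changes which solution is returned. In deep learning the average tends to lie on the flat side of a valley and to generalize better than the iterates \citep{izmailov,he}.

One explanation is that gradient noise smooths the objective. \citet{kleinberg} rewrote SGD on $f$ as a method for the function $F$ obtained by perturbing the argument of $f$ with one step of noise. \citet{nitanda} used this view to analyze averaging. Their main theorem bounds the limiting distance from the average to $v_*=\arg\min F$ by
\begin{equation}\label{eq:old}
\frac{4\sigma_1\sigma_2\eta^{3/2}L^{1/2}}{\sqrt3\,\mu}+\frac{\gamma+MD_\infty^2}{\mu}.
\end{equation}
Here $\eta$ is the step size, $D_\infty$ is the error of SGD itself, and $\gamma,M$ measure the nonlinearity of $\nabla F$. The other constants are defined in Section~\ref{sec:main}.

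This bound leaves two things open. First, it does not locate the average. For a fixed smooth problem it has order $\eta$, while the minimizers of $f$ and $F$ are only $O(\eta^2)$ apart. Existing expansions of the bias do locate the average, but they use third or higher derivatives of $f$ \citep{dieuleveut,liwu}, which are not controlled on a rough landscape. Under a condition like that of \citet{nitanda}, the sharpest approximation we know has error $O(\eta)$, the size of the bias itself \citep{zhangxie}. Second, the bound charges the full slope $\gamma$ of the remaining roughness, although uphill and downhill slopes should largely cancel along the trajectory. Both points lead to one question:
\begin{center}
{\it Which smoothed objective does averaged SGD minimize, and how accurately?}
\end{center}

\subsection{Contributions}
SGD remembers about $1/\eta$ steps of noise, and together they smooth $f$ at scale $\sqrt\eta$. We show that the corresponding Gaussian smoothing $G$ of $f$ determines the average up to second order.
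\begin{itemize}[leftmargin=5mm]
\item We sharpen the first term of (\ref{eq:old}) from order $\eta^{3/2}$ to the optimal order $\eta^2$ (Theorem~\ref{thm:first}). The orders of the other terms cannot be improved in general if the target is $v_*$.
\item Our main result, Theorem~\ref{thm:main}, identifies the error vector for nondegenerate noise with six moments. With bounded curvature, the average reaches $\arg\min G$ up to $\tilde O((\gamma+\eta)^2/\sqrt\eta)$ under Cram\'er's condition. Without that condition the error is $\tilde O(\eta^{4/3})$ when $\gamma=0$. In these cases (\ref{eq:old}) gives $O(\gamma+\eta)$.
\item For ripples of width $\eta$ and slope $\gamma\ge\sqrt\eta$, and under Cram\'er's condition, the error is $\tilde O(\gamma^2)$. Averaging then improves on SGD whenever $\gamma\ll\eta^{1/4}/\log(1/\eta)$ (Proposition~\ref{prop:sgd} and Corollary~\ref{cor}).
\item Two examples show that the orders $(\gamma+\eta)^2/\sqrt\eta$ and $\gamma^2$, and the threshold $\eta^{1/4}$, are optimal up to logarithms (Propositions~\ref{prop:ex1} and~\ref{prop:ex2}).
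\end{itemize}

\section{PRELIMINARY}
\subsection{Stochastic gradient descent}
Let $f:\bR^d\to\bR$ be a possibly nonconvex objective. We study
\[
w_{t+1}=w_t-\eta\big(\nabla f(w_t)+\epsilon_{t+1}(w_t)\big),
\]
where the $\epsilon_t$ are independent copies of a jointly measurable random field $\epsilon$. The initial point is independent of them and has a finite fourth moment. We write $\cF_t$ for the history up to time $t$, and $\|X\|_{L^p}=(\bE\|X\|^p)^{1/p}$.

\subsection{Alternative view of SGD}
Following \citet{kleinberg}, put $v_t=\varphi(w_t)$, where $\varphi(w)=w-\eta\nabla f(w)$. Suppose that $\nabla f$ is $L$-Lipschitz and $\eta\le\frac1{2L}$. By the contraction principle, $\varphi$ is a bijection of $\bR^d$ with a $2$-Lipschitz inverse. With $\epsilon'=\epsilon\circ\varphi^{-1}$, the recursion and its smoothed objective are
\[
v_{t+1}=v_t-\eta\epsilon'_{t+1}(v_t)-\eta\nabla f\big(v_t-\eta\epsilon'_{t+1}(v_t)\big),
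\qquad F(v)=\bE f(v-\eta\epsilon'(v)).
\]
We analyze $\overline v_T=\frac1{T+1}\sum_{t=0}^Tv_t$. Since $w_{t+1}=v_t-\eta\epsilon_{t+1}(w_t)$, it differs from the average of $w_1,\dots,w_{T+1}$ by $O(\eta/\sqrt T)$ in $L^2$ when the noise has bounded variance.

\section{CONVERGENCE ANALYSIS}\label{sec:main}
We first bound the error of averaged SGD in terms of the error of SGD. We then evaluate the latter, and finally give matching examples. Complete proofs are in the Appendix.

\subsection{Analysis of averaged SGD}
\begin{assumption}\
\begin{itemize}[itemsep=0mm,leftmargin=11mm]
\item[{\bf(A1)}] $f$ is twice continuously differentiable and $\|\nabla^2f\|\le L$.
\item[{\bf(A2)}] For all $w,w'$ we have $\bE\epsilon(w)=0$, $\|\epsilon(w)\|_{L^2}\le\sigma_1$ and $\|\epsilon(w)-\epsilon(w')\|_{L^2}\le\sigma_2\|w-w'\|$.
\item[{\bf(A3)}] A point $v_*$ and a symmetric matrix $H\succeq\mu I$ are given, with $\mu>0$.
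\item[{\bf(A4)}] $F$ is differentiable and $\|\nabla F(v)-H(v-v_*)\|\le\gamma+M\|v-v_*\|^2$ for all $v$.
\end{itemize}
\end{assumption}
The setting of \citet{nitanda} is the case $v_*=\arg\min F$, $H=\nabla^2F(v_*)$.\footnote{They state the bound $\sigma_2$ for the expected norm of the Jacobian of $\epsilon$, but the proof of their Lemma~2 applies it to each realization. That form implies the last condition in {\bf(A2)}.} Allowing other pairs is useful when ripples dominate the Hessian at the minimizer. Put
\[
D_T^2=\frac1{T+1}\sum_{t=0}^T\bE\|v_t-v_*\|^2,\qquad b=2\eta^2L\sigma_1\sigma_2 .
\]
We begin with a first-order bound.

\begin{theorem}\label{thm:first}
Under {\bf(A1)}--{\bf(A4)} and $\eta\le\frac1{2L}$,
\[
\bE\|\overline v_T-v_*\|\le\frac{3\sigma_1}{2\mu\sqrt{T+1}}+\frac{\bE\|v_{T+1}-v_0\|}{\eta\mu(T+1)}+\frac{b+\gamma+MD_T^2}{\mu}.
\]
\end{theorem}
The term $b/\mu$ equals the first term of (\ref{eq:old}) multiplied by $\sqrt{3\eta L}/2$. Appendix~\ref{app:ex1} shows that the order of each of $b$, $\gamma$ and $MD_T^2$ is attained. To go further we must find the direction of the error. For this we need the noise to move in every direction.

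\begin{assumption}\
\begin{itemize}[itemsep=0mm,leftmargin=11mm]
\item[{\bf(A5)}] There are $\sigma_3,\sigma_4>0$ such that $\mathrm{Cov}(\epsilon(w))\succeq\sigma_3^2I$ and $\|\epsilon(w)\|_{L^6}\le\sigma_4$ for all $w$.
\item[{\bf(A6)}] (Cram\'er's condition, optional.) There is $\chi<1$ such that $|\bE e^{iz^\top\epsilon(w)}|\le\chi$ for all $w$ and all $\|z\|\ge1$.
\end{itemize}
\end{assumption}
Condition {\bf(A5)} allows finitely supported noise, as in empirical risk minimization. Gaussian noise and the uniform noise in the examples of \citet{nitanda} also satisfy {\bf(A6)}.

Let $A=I-\eta H$ and $\Gamma=\mathrm{Cov}(\epsilon'(v_*))$. For small $\eta$, define
\begin{equation}\label{eq:G}
\Sigma=\eta^2\sum_{j\ge0}A^j\Gamma A^j,\qquad
G(v)=\bE_{X\sim N(0,\Sigma)}f(v+X),\qquad
u_*=v_*-H^{-1}\nabla G(v_*).
\end{equation}
The matrix $\Sigma$ is the covariance of the accumulated noise and has order $\eta$. The point $u_*$ is a Newton-type step for $G$ from $v_*$.

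Fix $D\ge\sqrt\eta$ with $\sup_t\|v_t-v_*\|_{L^4}\le D$. The clock may be restarted after a burn-in, which does not affect limits in $T$. Put
\[
\Lambda=\log\frac1\eta,\qquad \cE=b+\gamma+MD^2,\qquad W(x)=1+\frac{\|x\|^2}{D^2},\qquad \|h\|_W=\sup_x\frac{\|h(x)\|}{W(x)}.
\]
Thus $\cE/\mu$ is the first-order bound. With $R_F(x)=\nabla F(v_*+x)-Hx$, we measure roughness by
\begin{equation}\label{eq:theta}
\theta=\inf_g\Big\{\frac{\Lambda}{\eta}\|g\|_W+\frac1{\sqrt\eta}\|R_F-\nabla g\|_W\Big\},
\end{equation}
where $g$ ranges over differentiable functions. The choice $g=0$ shows that $\theta\le\cE/\sqrt\eta$ always holds. Other choices let us charge ripples by their height instead of their slope.

\begin{theorem}\label{thm:main}
Assume {\bf(A1)}--{\bf(A5)} with $L\ge1$. Let $\tau=\eta^{-2/3}\Lambda^{1/3}$, or let $\tau=\Lambda$ if {\bf(A6)} holds. There are $C,\eta_0>0$ such that, for $\eta\le\min\{\eta_0,\frac1{2L}\}$ and all $T\ge1$,
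\[
\bE\|\overline v_T-u_*\|\le C\Big(\frac1{\sqrt T}+\frac D{\eta T}+\Delta\Big),
\]
where
\[
\Delta=\cE(\theta+\Lambda^2\cE)+\Lambda(\sqrt\eta+\sigma_2D)(\cE+\eta L)+\tau\eta L\,(\cE+\eta L+\eta\sigma_2).
\]
The constants $C,\eta_0$ depend only on $d,\mu,\sigma_1,\sigma_3,\sigma_4$, an upper bound on $\|H\|$, and $\chi$ if {\bf(A6)} is used. They do not depend on $L,\sigma_2,\gamma,M$ or $D$.
\end{theorem}
\begin{proof}[Proof sketch]
Summing the recursion reduces the claim to comparing the time average of the nonlinear part of the drift with its mean under $N(0,\Sigma)$. We split this function at a frequency $\delta/\eta$. For the low frequencies we solve the Poisson equation of the linearized chain by a Neumann series around the Gaussian chain. Applying the solution to SGD leaves errors that are products of two small quantities. The high frequencies average out within $O(\tau)$ steps. This holds even for lattice noise, because the contraction $A$ moves each frequency away from the resonances of the noise.
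\end{proof}

By the triangle inequality, the same bound holds for
\[
\Big|\,\bE\|\overline v_T-v_*\|-\|H^{-1}\nabla G(v_*)\|\,\Big|.
\]
Theorem~\ref{thm:main} therefore estimates from both sides the quantity that (\ref{eq:old}) bounds from above.

\subsection{Evaluation of SGD error and resulting rates}
We consider two settings in which {\bf(A1)}--{\bf(A5)} hold and $\eta$ is small. The objective and $\gamma$ may depend on $\eta$. The parameters that determine $C$ in Theorem~\ref{thm:main} are fixed, and so is $\sigma_2$. In this subsection the constants $c,C>0$ may depend on all fixed parameters.

\paragraph{Setting I (bounded curvature).} The constants $L$ and $M$ are fixed, $\gamma\le\sqrt\eta$, and $v_*=\arg\min F$. As in \citet{nitanda}, $\nabla F(v)^\top(v-v_*)\ge c_0\|v-v_*\|^2$ for all $v$, with $c_0>0$ fixed.

\paragraph{Setting II (sharp ripples).} Condition {\bf(A6)} holds, $M=0$, and for a fixed $c_1\ge1$,
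\[
F(v_*+x)=\mathrm{const}+\tfrac12x^\top Hx+g(x),\quad \|\nabla g\|\le\gamma,\quad |g|\le c_1\eta\gamma,\quad L=\frac{c_1\gamma}\eta,\quad \sqrt\eta\le\gamma\le\frac1{2c_1}.
\]
These are the scalings of ripples of slope $\gamma$ and width $\eta$. Here $F$ may have many local minima. Its global minimizers lie within $C\sqrt{\eta\gamma}$ of $v_*$.

\begin{proposition}\label{prop:sgd}
In both settings, $\limsup_t\|v_t-v_*\|_{L^4}\le C(\sqrt\eta+\gamma)$. Moreover, $\liminf_TD_T\ge c\sqrt\eta$ if $\gamma\le c\sqrt\eta$ in Setting~I, or if $\gamma\le c\eta^{1/4}/\Lambda$ in Setting~II.
\end{proposition}

\begin{corollary}\label{cor}
In Setting I, $G$ has a global minimizer, and every global minimizer $\hat u$ satisfies
\begin{equation}\label{eq:I}
\limsup_{T\to\infty}\bE\|\overline v_T-\hat u\|\le C\frac{\gamma^2}{\sqrt\eta}+C(\gamma+\eta)\cdot
\begin{cases}(\eta\Lambda)^{1/3}&\text{in general},\\ \sqrt\eta\,\Lambda&\text{under {\bf(A6)}}.\end{cases}
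\end{equation}
In Setting II,
\begin{equation}\label{eq:II}
\limsup_{T\to\infty}\bE\|\overline v_T-v_*\|\le C\Lambda^2\gamma^2 .
\end{equation}
\end{corollary}

To interpret (\ref{eq:I}), measure errors in units of the SGD error $\sqrt\eta$. The first-order bound is then $(\gamma+\eta)/\sqrt\eta$. Under {\bf(A6)}, the new bound is the square of this ratio, up to a logarithm. In Setting~II the first-order bound is never smaller than order $\sqrt\eta$. By contrast, (\ref{eq:II}) and Proposition~\ref{prop:sgd} show that the error of averaged SGD is negligible compared with that of SGD whenever
\begin{equation}\label{eq:cond}
\gamma\ll\eta^{1/4}/\log(1/\eta).
\end{equation}

\subsection{Examples}
The first example shows that the average can be much closer to $\arg\min G$ than to $\arg\min F$. It also shows that no other centered kernel does substantially better.

\begin{example}\label{ex1}
Let $d=1$, and let the noise be uniform on $[-\sqrt6,\sqrt6]$, independently of $w$. Fix a nonzero $p\in C_c^\infty((1,2))$ and put
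\[
f_\pm(w)=\tfrac12w^2\pm\rho\eta\,p(w/\sqrt\eta).
\]
For small $\rho$ and $\eta$, this is in Setting~I with {\bf(A6)}, $v_*=0$, $H=F''(0)=1$ and $(\gamma,M)=(C\rho\sqrt\eta,0)$. If $\rho=O(\sqrt\eta)$, one may instead take $\gamma=0$ and $M=O(1)$.
\end{example}

\begin{proposition}\label{prop:ex1}
Let $Y\sim N(0,1)$. There are $K,\rho_0,c>0$, depending only on $p$, such that the following hold in Example~\ref{ex1} for $K\sqrt\eta\le\rho\le\rho_0$.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item If $\bE[Yp(Y)]\ne0$, then $\liminf_T\bE|\overline v_T-v_*|\ge c\rho\sqrt\eta$.
\item If $\bE[Yp(Y)]=0$, then for every centered probability measure $\nu$ of finite variance, at least one $f\in\{f_+,f_-\}$ satisfies $\liminf_T\bE|\overline v_T-\arg\min(f*\nu)|\ge c\rho^2\sqrt\eta$.
\end{enumerate}
\end{proposition}
The measure $\nu$ may depend on $\eta$, $\rho$ and the noise. The bound in (b) has order $\gamma^2/\sqrt\eta$, and for $\rho=K\sqrt\eta$ it has order $\eta^{3/2}$ with $\gamma=0$. Hence (\ref{eq:I}) under {\bf(A6)} is optimal up to the logarithm.

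\begin{example}\label{ex2}
Let $d=1$, and let $\epsilon+1$ be a standard exponential variable, independently of $w$. For $\sqrt\eta\le\gamma\le1/4$, put
\[
f(w)=\tfrac12w^2+\gamma\eta\big(1-\cos(w/\eta)\big).
\]
This is in Setting~II with $v_*=0$, $H=1$ and $c_1=2$.
\end{example}

\begin{proposition}\label{prop:ex2}
There are absolute constants $\gamma_0,c,C>0$ such that, in Example~\ref{ex2} with $\sqrt\eta\le\gamma\le\gamma_0$,
\[
\liminf_T\bE|\overline v_T|\ge c\gamma^2,\qquad \limsup_TD_T\le C(\sqrt\eta+\gamma^2).
\]
\end{proposition}
Thus (\ref{eq:II}) is optimal up to logarithms. For $\gamma\ge\eta^{1/4}$, averaging gains at most a constant factor, so the exponent in (\ref{eq:cond}) is sharp. The cause is a net drift that skewed noise produces on symmetric ripples. Smoothing cannot account for it. For any centered $\nu$ of finite variance, $f*\nu$ is $w^2/2$ plus a $2\pi\eta$-periodic function, so its global minimizers lie in $[-\pi\eta,\pi\eta]$.

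\section*{CONCLUSION}
We identified the leading term of the error that \citet{nitanda} bounded. It is the shift toward the minimizer of the objective smoothed by the accumulated noise. The remainder is of second order, which gives a sharp exponent for how rough a landscape may be before averaging stops helping.

Several limitations remain. Theorem~\ref{thm:main} needs nondegenerate noise with six moments, and its constants depend on the dimension. It gives no gain when $\eta L$ is a constant, although Example~\ref{ex2} with constant $\gamma$ shows that the first-order bound can then have the correct order. We do not know whether the logarithms are necessary, or whether the exponent $4/3$ for discrete noise is optimal.

\appendix
\section{Proofs}
We write $x_t=v_t-v_*$ and $\langle h\rangle_T=\frac1{T+1}\sum_{t=0}^Th(x_t)$. A superscript $(i)$ denotes the $i$th coordinate, and $\mathbf e_i$ is the $i$th basis vector.

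\subsection{The alternative recursion and proof of Theorem \ref{thm:first}}
Define
\[
m(v)=\bE\nabla f(v-\eta\epsilon'(v)),\qquad \xi(v)=\epsilon'(v)+\nabla f(v-\eta\epsilon'(v))-m(v),\qquad R(x)=m(v_*+x)-Hx.
\]
Let $\xi_{t+1}$ be $\xi(v_t)$ formed with the field $\epsilon'_{t+1}$. Then
\begin{equation}\label{eq:rec}
x_{t+1}=Ax_t-\eta R(x_t)-\eta\xi_{t+1},\qquad \bE[\xi_{t+1}\mid\cF_t]=0 .
\end{equation}

\begin{lemma}\label{lem:basic}
Under {\bf(A1)}--{\bf(A4)} and $\eta\le\frac1{2L}$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item $\|\epsilon'(v)-\epsilon'(v')\|_{L^2}\le2\sigma_2\|v-v'\|$, and $m$ is $L(1+2\eta\sigma_2)$-Lipschitz.
\item $\|\xi(v)-\epsilon'(v)\|_{L^2}\le\eta L\sigma_1$. Under {\bf(A5)}, also $\|\xi(v)\|_{L^6}\le2\sigma_4$.
\item $|F-f|\le\eta^2L\sigma_1^2/2$ and $\|\nabla F-m\|\le b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $\varphi^{-1}$ is $2$-Lipschitz. For (ii), $\xi(v)-\epsilon'(v)$ is the centered version of $\nabla f(v-\eta\epsilon'(v))-\nabla f(v)$, whose norm is at most $\eta L\|\epsilon'(v)\|$. The first claim in (iii) follows from Taylor's formula and $\bE\epsilon'(v)=0$.

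For the second claim, put $Y=\epsilon'(v')-\epsilon'(v)$ and $Y_s=\epsilon'(v)+sY$. Since $\bE Y=0$,
\[
F(v')-\bE f(v'-\eta\epsilon'(v))=-\eta\int_0^1\bE\big[(\nabla f(v'-\eta Y_s)-\nabla f(v'))^\top Y\big]\rmd s .
\]
We have $\|Y_s\|_{L^2}\le\sigma_1$, so by Cauchy--Schwarz the right side is at most $b\|v'-v\|$ in absolute value. As a function of $v'$, the left side vanishes at $v$ and has gradient $\nabla F(v)-m(v)$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Summing (\ref{eq:rec}) gives
\begin{equation}\label{eq:sum}
H(\overline v_T-v_*)=-\langle R\rangle_T+\frac{x_0-x_{T+1}}{\eta(T+1)}-\frac1{T+1}\sum_{t=0}^T\xi_{t+1}.
\end{equation}
By Lemma~\ref{lem:basic}, $\|R(x)\|\le b+\gamma+M\|x\|^2$. The $\xi_{t+1}$ are orthogonal and have $L^2$ norm at most $3\sigma_1/2$. Take norms and expectations, and use $H\succeq\mu I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
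In this subsection, $c$ and $C$ have the dependence stated in the theorem, and $\eta$ is small in terms of the same parameters. Write $\cN(h)$ for the mean of $h$ under $N(0,\Sigma)$. For scalar $h$, define
\[
[h]=\inf_V\Big\{\frac\Lambda\eta\|V\|_W+\frac1{\sqrt\eta}\|h-\dv V\|_W\Big\},
\]
where $V$ ranges over differentiable, locally Lipschitz vector fields.

\paragraph{Convolution estimates.}
We have $W(Ax)\le W(x)$ and $W(x+y)\le2W(x)W(y)$. Hence $\|h*\nu\|_W\le2\|h\|_W\int W\rmd|\nu|$ for every signed measure $\nu$.

Fix a real, even Schwartz function $k$ whose Fourier transform equals $1$ on $\{\|z\|\le1\}$ and vanishes on $\{\|z\|\ge2\}$. Put $k_r=r^{-d}k(\cdot/r)$. For $r\le D$ and $0\le j\le3$,
\begin{equation}\label{eq:k}
\|\nabla^j(k_r*h)\|_W\le Cr^{-j}\|h\|_W,\qquad [k_r*h]\le C[h].
\end{equation}

Let $\epsilon_*=\epsilon'(v_*)$ and $Z\sim N(0,\Gamma)$. We use the transition operators
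\[
Qh(x)=\bE h(Ax-\eta Z),\qquad Q_*h(x)=\bE h(Ax-\eta\epsilon_*),
\]
and write $P$ for the transition operator of (\ref{eq:rec}). For $n\ge1$ we have $Q^nh(x)=(h*p_n)(A^nx)$, where $p_n$ is the centered Gaussian density with covariance $\eta^2\sum_{j<n}A^j\Gamma A^j$. This covariance lies between $c\ell_n^2I$ and $C\eta I$, where $\ell_n=\eta\sqrt{\min\{n,1/\eta\}}$. Therefore $\int\|\nabla^jp_n\|W\le C\ell_n^{-j}$. Since $\|A^n\|\le e^{-\mu\eta n}$, we obtain for $1\le j\le3$
\begin{equation}\label{eq:gauss}
\|\nabla^jQ^nh\|_W\le Ce^{-\mu\eta n}\ell_n^{-j}\|h\|_W,\qquad
\|\nabla Q^n\dv V\|_W\le Ce^{-\mu\eta n}\ell_n^{-2}\|V\|_W .
\end{equation}
The density estimate also holds for $n=\infty$, and gives
\begin{equation}\label{eq:Ndiv}
|\cN(\dv V)|\le C\eta^{-1/2}\|V\|_W,\qquad |\cN(h)|\le C\sqrt\eta\,[h].
\end{equation}
Applying it to $F-f$ and using Lemma~\ref{lem:basic}(iii), we also get
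\begin{equation}\label{eq:gradG}
\|\nabla G(v_*)-\cN(R)\|\le b+CL\eta^{3/2}.
\end{equation}

\paragraph{Low frequencies.}
For $0<\delta\le1$ and $\eta\le\delta^2/4$, let $\cB$ be the Banach space of continuous functions $h$ with $\|h\|_W<\infty$ whose distributional Fourier transform is supported in $\{\|z\|\le\delta/\eta\}$.

\begin{lemma}\label{lem:poisson}
There is a constant $\delta>0$ with the following property. For each $h\in\cB$ there are a $C^3$ function $\Psi$ with $\Psi(0)=0$ and a number $a$ such that $\Psi-Q_*\Psi=h-a$ and
\[
|a-\cN(h)|\le C\Lambda\sqrt\eta\,\|h\|_W,\quad
\eta\|\nabla\Psi\|_W\le C\big([h]+\Lambda^2\|h\|_W\big),\quad
\eta^2\|\nabla^2\Psi\|_W\le C\Lambda\|h\|_W .
\]
\end{lemma}
\begin{proof}
Until $\delta$ is chosen, constants do not depend on it. For $h\in\cB$ we have $h=k_{\eta/(2\delta)}*h$. By (\ref{eq:k}),
\begin{equation}\label{eq:bern}
\|\nabla^jQ^nh\|_W\le C(\delta/\eta)^j\|h\|_W\qquad(n\ge0).
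\end{equation}
Define $\psi_h=\sum_{n\ge0}(Q^nh-Q^nh(0))$. Direct summation gives
\[
\sum_{n\ge1}\frac{e^{-\mu\eta n}}{\ell_n}\le\frac C{\eta^{3/2}},\qquad
\sum_{n\ge1}\frac{e^{-\mu\eta n}}{\ell_n^2}\le\frac{C\Lambda}{\eta^2},\qquad
\sum_{n>\delta^{-2}}\frac{e^{-\mu\eta n}}{\ell_n^3}\le\frac{C(\delta+\sqrt\eta)}{\eta^3}.
\]
Use (\ref{eq:gauss}) for the indices in these sums and (\ref{eq:bern}) for the others. The series for the first three derivatives of $\psi_h$ then converge in $\|\cdot\|_W$, and
\begin{equation}\label{eq:psi}
\eta\|\nabla\psi_h\|_W\le C(\|h\|_W+[h]),\quad
\eta^2\|\nabla^2\psi_h\|_W\le C\Lambda\|h\|_W,\quad
\eta^3\|\nabla^3\psi_h\|_W\le C\delta\|h\|_W .
\end{equation}
In particular, $\psi_h$ has at most cubic growth. Telescoping gives $\psi_h-Q\psi_h=h-\cN(h)$.

Define the linear operator $\cK h=(Q_*-Q)\psi_h$. Fourier support in a centered ball is preserved by translations, by their averages, by composition with the symmetric contraction $A$, and by limits of tempered distributions. So $\cK h$ has Fourier support in $\{\|z\|\le\delta/\eta\}$. The vectors $\epsilon_*$ and $Z$ have the same first two moments. Taylor's formula therefore gives
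\[
\cK h(x)=\bE J(x,-\eta\epsilon_*)-\bE J(x,-\eta Z),\qquad
J(x,y)=\frac12\int_0^1(1-s)^2\,\nabla^3\psi_h(Ax+sy)[y,y,y]\,\rmd s .
\]
By (\ref{eq:psi}) and {\bf(A5)}, $\|\cK h\|_W\le C\delta\|h\|_W$. Fix $\delta$ so that $\cK$ has norm at most $1/2$ on $\cB$.

Next, note that
\[
\nabla^3\psi_h(Ax+sy)[y,y,y]=\dv_x\big(\nabla^2\psi_h(Ax+sy)[y,y]\,A^{-1}y\big).
\]
Hence $\cK h=\dv V$ with $\|V\|_W\le C\eta^3\|\nabla^2\psi_h\|_W\le C\eta\Lambda\|h\|_W$. With (\ref{eq:Ndiv}), this yields
\begin{equation}\label{eq:K}
[\cK h]\le C\Lambda^2\|h\|_W,\qquad |\cN(\cK h)|\le C\Lambda\sqrt\eta\,\|h\|_W .
\end{equation}
Finally, put $\tilde h=\sum_{j\ge0}\cK^jh$, so that $\tilde h=h+\cK\tilde h$ and $\|\tilde h\|_W\le2\|h\|_W$. Let $\Psi=\psi_{\tilde h}$ and $a=\cN(\tilde h)$. Then $\Psi-Q_*\Psi=\tilde h-a-\cK\tilde h=h-a$. The three estimates follow from (\ref{eq:psi}) and (\ref{eq:K}) applied to $\tilde h$.
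\end{proof}

\paragraph{High frequencies.} From now on $\delta$ is fixed.

\begin{lemma}\label{lem:fourier}
There is a positive integer $n\le C\tau$ such that, for every $w$, the characteristic function $\phi$ of $\epsilon(w)$ satisfies
\[
\prod_{j=0}^{n-1}|\phi(A^jy)|\le\eta^{2d+2}\qquad\text{whenever }\ \delta/2\le\|y\|\le2\eta^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\tilde\epsilon$ be the difference of two independent copies of $\epsilon(w)$, and define $q\ge0$ by
\[
q(y)^2=1-|\phi(y)|^2=\tfrac12\bE|1-e^{iy^\top\tilde\epsilon}|^2 .
\]
The function $q$ is even, and it is subadditive by the triangle inequality in $L^2$. Also $|\phi|\le e^{-q^2/2}$. By {\bf(A5)} and $1-\cos s\ge s^2/2-s^4/24$, there is a constant $c_2>0$ such that $q(y)\ge c\|y\|$ for $\|y\|\le c_2$.

Take $n=2\lceil K\tau\rceil$, with a constant $K$ chosen below. For $\eta$ small in terms of $K$, we have $n\eta\le1$ and $\frac12I\preceq A^j\preceq I$ for $j\le n$. It suffices to prove $\sum_{j<n}q(A^jy)^2\ge(4d+4)\Lambda$.

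Under {\bf(A6)}, let $l=\lceil4/\delta\rceil$. Then $q(A^jy)\ge q(lA^jy)/l\ge\sqrt{1-\chi^2}/l$, so the sum is at least $cK\Lambda$.

In general, let $l=\min\{n/2,\lfloor c_2/(\eta\|H\|\|y\|)\rfloor\}$. This is at least $1$ for small $\eta$. For $j<n/2$, put
\[
y_j=A^jy-A^{j+l}y=\eta H\sum_{i=j}^{j+l-1}A^iy .
\]
Then $\|y_j\|\le c_2$ and $\|y_j\|\ge\frac12l\eta\mu\|y\|\ge c\min\{n\eta,1\}=cn\eta$. By subadditivity,
\[
\sum_{j<n}q(A^jy)^2\ge\frac12\sum_{j<n/2}\big(q(A^jy)^2+q(A^{j+l}y)^2\big)\ge\frac14\sum_{j<n/2}q(y_j)^2\ge cn^3\eta^2\ge cK^3\Lambda .
\]
In both cases $c$ does not depend on $K$, so a large $K$ completes the proof.
\end{proof}

\paragraph{Time averages.} Put $\kappa_T=T^{-1/2}+D/(\eta T)$.

\begin{lemma}\label{lem:avg}
Let $h:\bR^d\to\bR$ be $C_1L$-Lipschitz with $\|h\|_W\le\cE$. Suppose that $[h]+\Lambda^2\cE+\sigma_2D\le C_1$. Then
\[
\bE|\langle h\rangle_T-\cN(h)|\le C(\kappa_T+\Delta_h),
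\]
where $\Delta_h$ is $\Delta$ with $[h]$ in place of $\theta$, and $C$ may also depend on $C_1$.
\end{lemma}
\begin{proof}
We will use $\|R\|_W\le\cE$ and $\|W(x_t)\|_{L^2}\le2$. Since $\sigma_2\sqrt\eta\le C_1$ and $L\ge1$, Lemma~\ref{lem:basic}(i) shows that $R$ is $CL$-Lipschitz. Hence $\eta\|R(x)\|\le\eta\cE+C\|x\|$, and
\begin{equation}\label{eq:seg}
W(Ax-s\eta R(x))\le CW(x)\qquad(0\le s\le1).
\end{equation}
With $r=2\eta/\delta$ and $r'=\eta^{3/2}$, decompose $h$ into
\[
h_1=k_r*h,\qquad h_2=(k_{r'}-k_r)*h,\qquad h_3=h-k_{r'}*h .
\]
The Lipschitz bound gives $|h_3|\le CL\eta^{3/2}\le C\Delta_h$. It also shows that $h_2$ is $CL$-Lipschitz and $|h_2|\le C\eta L$. It remains to prove the claimed bound for $h_1$ and $h_2$.

\smallskip\noindent{\it Step 1: the function $h_1$.}
We have $h_1\in\cB$. Let $\Psi$ and $a$ be given by Lemma~\ref{lem:poisson}, and put $\Theta=[h]+\Lambda^2\cE\le C_1$. By (\ref{eq:k}),
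\[
\eta\|\nabla\Psi\|_W\le C\Theta,\qquad \eta^2\|\nabla^2\Psi\|_W\le C\Lambda\cE,\qquad |a-\cN(h_1)|\le C\Lambda\sqrt\eta\,\cE\le C\Delta_h .
\]
The Poisson equation gives
\begin{equation}\label{eq:dec}
h_1(x_t)-a=\big(\Psi(x_t)-\Psi(x_{t+1})\big)+\big(\Psi(x_{t+1})-P\Psi(x_t)\big)+(P-Q_*)\Psi(x_t).
\end{equation}
The first term telescopes, and $\bE|\Psi(x_t)|\le\|\nabla\Psi\|_W\,\bE[W(x_t)\|x_t\|]\le CD/\eta$. The second term is a martingale difference. Its $L^2$ norm is at most $C$, because (\ref{eq:seg}) gives
\[
|\Psi(x_{t+1})-\Psi(Ax_t-\eta R(x_t))|\le C\Theta\,W(x_t)(1+\|\xi_{t+1}\|^2)\|\xi_{t+1}\| .
\]
These two terms therefore contribute at most $C\kappa_T$ to the average.

For the third term, fix $x$, and form $\xi=\xi(v_*+x)$ and $\epsilon_*$ from the same random field. By (\ref{eq:seg}),
\[
|P\Psi(x)-\bE\Psi(Ax-\eta\xi)|\le C\Theta\,W(x)\|R(x)\|\le C\Theta\cE\,W(x)^2 .
\]
Put $Y_s=\epsilon_*+s(\xi-\epsilon_*)$. Since $\bE[\xi-\epsilon_*]=0$,
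\[
\bE\Psi(Ax-\eta\xi)-Q_*\Psi(x)=-\eta\int_0^1\bE\big[(\nabla\Psi(Ax-\eta Y_s)-\nabla\Psi(Ax))^\top(\xi-\epsilon_*)\big]\rmd s .
\]
The difference of gradients has norm at most $C\eta\|\nabla^2\Psi\|_WW(x)(1+\|Y_s\|^2)\|Y_s\|$. Lemma~\ref{lem:basic} gives $\|Y_s\|_{L^6}\le C$ and $\|\xi-\epsilon_*\|_{L^2}\le\eta L\sigma_1+2\sigma_2\|x\|$. By Cauchy--Schwarz, the last display is at most $C\Lambda\cE\,W(x)(\eta L+\sigma_2\|x\|)$ in absolute value. Since $\Lambda\le\tau$ for small $\eta$,
\[
\bE|(P-Q_*)\Psi(x_t)|\le C\cE(\Theta+\Lambda\eta L+\Lambda\sigma_2D)\le C\Delta_h .
\]
Averaging (\ref{eq:dec}) proves the bound for $h_1$.

\smallskip\noindent{\it Step 2: a cancellation estimate.}
Let $S$ be a random vector with $\bE\|S\|^4\le C\eta^2$, and suppose that $|\bE e^{iz^\top S}|\le\eta^{2d+2}$ on the annulus $\delta/2\le\eta\|z\|\le2\eta^{-1/2}$. We claim that
\begin{equation}\label{eq:cancel}
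\sup_x|\bE h_2(x-S)|\le CL\eta^2 .
\end{equation}
Indeed, $\bE h_2(x-S)=(\Phi*h)(x)$, where $\Phi=(k_{r'}-k_r)*\mathrm{Law}(S)$. The Fourier transform of $\Phi$ is supported in the annulus. Hence $\int\Phi=0$, and Fourier inversion gives $\sup|\Phi|\le C\eta^{-3d/2}\eta^{2d+2}\le C\eta^2$. Also, $\int|\Phi(y)|\|y\|^4\rmd y\le C(r^4+\bE\|S\|^4)\le C\eta^2$. Splitting the integral at $\|y\|=1$, we obtain
\[
|(\Phi*h)(x)|\le C_1L\int|\Phi(y)|\|y\|\,\rmd y\le CL\eta^2 .
\]
This proves (\ref{eq:cancel}). It applies to $S\sim N(0,\Sigma)$, whose characteristic function is at most $e^{-c/\eta}$ on the annulus. Thus $|\cN(h_2)|\le CL\eta^2\le C\Delta_h$.

\smallskip\noindent{\it Step 3: the function $h_2$.}
Take $n$ from Lemma~\ref{lem:fourier}. Freeze the noise at $v_t$ by setting
\[
S_t=\eta\sum_{j<n}A^{n-1-j}\epsilon'_{t+j+1}(v_t).
\]
Given $\cF_t$, the summands are independent and centered, and $\bE[\|S_t\|^4\mid\cF_t]\le C\eta^4n^2\le C\eta^2$. By Lemma~\ref{lem:fourier}, the estimate (\ref{eq:cancel}) applies to $S_t$ conditionally on $\cF_t$.

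From (\ref{eq:rec}),
\[
x_{t+n}-(A^nx_t-S_t)=-\eta\sum_{j<n}A^{n-1-j}\big(R(x_{t+j})+\xi_{t+j+1}-\epsilon'_{t+j+1}(v_t)\big).
\]
The vectors $\xi_{t+j+1}-\epsilon'_{t+j+1}(v_t)$ are martingale differences in $j$, with $L^2$ norms at most $\eta L\sigma_1+2\sigma_2\|x_{t+j}-x_t\|_{L^2}$. Summing the increments in (\ref{eq:rec}) gives $\|x_{t+j}-x_t\|_{L^2}\le C\eta(\sqrt j+j(D+\cE))$. Therefore
\begin{align*}
\bE\|x_{t+n}-(A^nx_t-S_t)\|
&\le C\eta\big(n\cE+\sqrt n\,\eta L+n\eta\sigma_2+n^{3/2}\eta\sigma_2(D+\cE)\big)\\
&\le C\eta\big(\tau(\cE+\eta L+\eta\sigma_2)+\Lambda\sigma_2D\big).
\end{align*}
The second line uses $n^{3/2}\eta\le C\Lambda$ and $\sqrt n\,\eta\sigma_2\le\sqrt\eta\,\sigma_2\le C_1$. Since $h_2$ is $CL$-Lipschitz, this and (\ref{eq:cancel}) give
\[
\bE\big|\bE[h_2(x_{t+n})\mid\cF_t]\big|\le C\Delta_h .
\]

The variables $h_2(x_{t+n})-\bE[h_2(x_{t+n})\mid\cF_t]$ are bounded by $C\eta L$ and are orthogonal at lags of at least $n$. Their average thus has $L^2$ norm at most $C\eta L\sqrt{n/T}$. Shifting the averaging window by $n$ costs at most $C\eta L\min\{1,n/T\}\le C\eta L\sqrt{n/T}$. Finally,
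\[
\eta L\sqrt{n/T}\le n\eta^2L^2+1/T\le C(\Delta_h+\kappa_T).
\]
This proves the bound for $h_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $b+L\eta^{3/2}\le C\Delta$. Suppose first that $\theta+\Lambda^2\cE+\sigma_2D>1$. Then $\cE\le\Delta$. Theorem~\ref{thm:first} gives $\bE\|\overline v_T-v_*\|\le C(\kappa_T+\cE)$, and (\ref{eq:gradG}) gives $\|u_*-v_*\|\le C(\cE+L\eta^{3/2})$. The claim follows.

Otherwise, apply Lemma~\ref{lem:avg} to each coordinate $R^{(i)}$, which is $CL$-Lipschitz. Any $g$ with a finite value in (\ref{eq:theta}) is locally Lipschitz. Taking $V=g\,\mathbf e_i$ therefore shows that
\[
[R^{(i)}]\le\theta+b/\sqrt\eta\le\theta+\sigma_1\sigma_2D .
\]
Hence $\bE\|\langle R\rangle_T-\cN(R)\|\le C(\kappa_T+\Delta)$. Combining this with (\ref{eq:sum}) and (\ref{eq:gradG}) gives
\[
\bE\|H(\overline v_T-v_*)+\nabla G(v_*)\|\le C(\kappa_T+\Delta).
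\]
The vector on the left is $H(\overline v_T-u_*)$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:sgd} and Corollary \ref{cor}}
In Setting~I we may assume $L\ge1$, and we have $b\le C\eta^2$. In Setting~II, $b\le C\eta\gamma$.

\begin{proof}[Proof of Proposition \ref{prop:sgd}]
{\it Upper bound.} In Setting~I, $\nabla F(v_*)=0$. Lemma~\ref{lem:basic} then gives $\|m(v_*+x)\|\le b+C\|x\|$ and $x^\top m(v_*+x)\ge c_0\|x\|^2-b\|x\|$. In Setting~II, $\|x-\eta m(v_*+x)\|\le(1-\mu\eta)\|x\|+\eta(\gamma+b)$. In both cases, Young's inequality gives, for small $\eta$,
\[
\|x-\eta m(v_*+x)\|^2\le(1-c\eta)\|x\|^2+C\eta(\gamma+b)^2 .
\]
If $\bE[Y\mid X]=0$, expanding the fourth power gives
\[
\bE\|X+Y\|^4\le\bE\|X\|^4+8\,\bE[\|X\|^2\|Y\|^2]+3\,\bE\|Y\|^4\le\big(\|X\|_{L^4}^2+4\|Y\|_{L^4}^2\big)^2 .
\]
Consequently, $\|x_{t+1}\|_{L^4}^2\le(1-c\eta)\|x_t\|_{L^4}^2+C\eta(\gamma+b)^2+C\eta^2$, which proves the upper bound. After a burn-in we may thus take $D=C(\sqrt\eta+\gamma)$, and then $\|m(v_t)\|_{L^4}\le CD$.

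{\it Lower bound.} In the stated ranges $\eta L$ tends to zero with $\eta$. By Lemma~\ref{lem:basic}(ii) and {\bf(A5)}, the conditional variance of $\xi_{t+1}^{(1)}$ lies in $[\sigma_3^2/4,C]$. Put
\[
U(x)=1-\cos(x^{(1)}/\sqrt\eta),\qquad h(x)=\sin(x^{(1)}/\sqrt\eta)\,R^{(1)}(x).
\]
Expand $U(x_{t+1})$ to second order at $x_t$, and use $|\sin s|\le|s|$ and $\cos s\ge1-s^2/2$. This gives
\[
\frac{\bE[U(x_{t+1})-U(x_t)]}{\eta}\ge\frac{\sigma_3^2}8-\frac{C\,\bE\|x_t\|^2}\eta-\frac{\bE h(x_t)}{\sqrt\eta}-C(\sqrt\eta+\gamma^2).
\]
Since $U$ is bounded, the time average of the left side tends to zero. It is therefore enough to show that $\limsup_T|\bE\langle h\rangle_T|\le\sigma_3^2\sqrt\eta/16$.

In Setting~I, this follows from $|\bE\langle h\rangle_T|\le2\cE\le C(\gamma+\eta)$ when $\gamma\le c\sqrt\eta$ with $c$ small.

In Setting~II, $|h|\le\cE\le C\gamma$, and $h$ has Lipschitz constant at most $CL+\cE/\sqrt\eta\le CL$. The field $V=\sin(x^{(1)}/\sqrt\eta)\,g\,\mathbf e_1$ satisfies $\|V\|\le c_1\eta\gamma$ and $|h-\dv V|\le c_1\sqrt\eta\,\gamma+b$. Hence $[h]\le C\Lambda\gamma$. Lemma~\ref{lem:avg} and (\ref{eq:Ndiv}) now give $\limsup_T|\bE\langle h\rangle_T|\le C\Lambda^2\gamma^2$. This is small enough when $\gamma\le c\eta^{1/4}/\Lambda$ with $c$ small.
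\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In Setting~I, take $D=C\sqrt\eta$. Then $\cE\le C(\gamma+\eta)$ and $\theta\le\cE/\sqrt\eta$, so
\[
\Delta\le C\gamma^2/\sqrt\eta+C(\gamma+\eta)(\Lambda\sqrt\eta+\tau\eta).
\]
This proves (\ref{eq:I}) with $u_*$ in place of $\hat u$.

Integrating the one-point convexity condition along rays gives $F(v_*+x)\ge F(v_*)+c_0\|x\|^2/2$. By Lemma~\ref{lem:basic}(iii),
\[
G(v_*+x)\ge F(v_*)+c_0\|x\|^2/2-C\eta^2 .
\]
Integrating {\bf(A4)} gives $G(v_*)\le F(v_*)+C\eta$. So $G$ attains its minimum, and every minimizer $\hat u=v_*+\hat x$ satisfies $\|\hat x\|\le C\sqrt\eta$.

Put $R_G(x)=\nabla G(v_*+x)-Hx$. Apply the Gaussian convolution estimates to $R_F$ and to $F-f$. On the ball $\|x\|\le C\sqrt\eta$ they give
\[
\|R_G\|\le C(\gamma+\eta),\qquad \|\nabla R_G\|\le C(\gamma+\eta)/\sqrt\eta .
\]
The equation $H\hat x=-R_G(\hat x)$ first yields $\|\hat x\|\le C(\gamma+\eta)$, and then
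\[
\|\hat u-u_*\|=\|H^{-1}(R_G(\hat x)-R_G(0))\|\le C(\gamma+\eta)^2/\sqrt\eta .
\]
This proves (\ref{eq:I}).

In Setting~II, take $D=C\gamma$. Then $\cE\le C\gamma$, $\theta\le c_1\Lambda\gamma$, $\eta L=c_1\gamma$ and $\tau=\Lambda$. Hence $\Delta\le C\Lambda^2\gamma^2$. Also $[R^{(i)}]\le C\Lambda\gamma$, so (\ref{eq:Ndiv}) and (\ref{eq:gradG}) give $\|u_*-v_*\|\le C\Lambda\gamma\sqrt\eta\le C\Lambda\gamma^2$. This proves (\ref{eq:II}).
\end{proof}

\section{Example 1: Optimality of the Gaussian Smoothing}\label{app:ex1}
\subsection{Problem setup}
In Example~\ref{ex1},
\[
F(v)=\tfrac12v^2+\eta^2\pm\rho\eta\,\bE p\big((v-\eta\epsilon)/\sqrt\eta\big).
\]
For small $\eta$, the function $F'(v)-v$ vanishes on $\{|v|\le\sqrt\eta/2\}$, and it is bounded by $C\rho\sqrt\eta$ everywhere. It is therefore also bounded by $C\rho|v|$ and by $C\rho v^2/\sqrt\eta$. For small $\rho$, this verifies Setting~I with $L=2$, $c_0=1/2$ and the stated choices of $(\gamma,M)$.

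\subsection{Proof of Proposition \ref{prop:ex1}}
Fix a sign, and put $U(y)=y^2/2\pm\rho p(y)$ and $y_t=w_t/\sqrt\eta$. Then
\[
y_{t+1}=y_t-\eta U'(y_t)-\sqrt\eta\,\epsilon_{t+1}.
\]
Since $|w_t|\le2|v_t|$, Proposition~\ref{prop:sgd} gives $\limsup_t\bE y_t^4\le C$.

Let $a_\pm$ be the mean of the probability density proportional to $e^{-U}$. This density is invariant for the diffusion $\rmd X_s=-U'(X_s)\rmd s+\sqrt2\,\rmd B_s$. Write $X_s^y$ for the solution started at $y$. For small $\rho$, we have $U''\ge1/2$, and the derivatives of $U$ of orders two to five are bounded uniformly in $\rho$. Thus $|\partial_yX_s^y|\le e^{-s/2}$.

For $2\le j\le4$, the derivative $\partial_y^jX_s^y$ starts at zero and solves a linear equation with damping $U''(X_s^y)$. Its forcing is a sum of bounded multiples of products of at least two lower derivatives. By induction, $|\partial_y^jX_s^y|\le Ce^{-s/2}$. It follows that
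\[
\psi(y)=\int_0^\infty(\bE X_s^y-a_\pm)\,\rmd s
\]
has derivatives of orders one to four bounded by $C$, and solves $\psi''-U'\psi'=a_\pm-y$.

The noise is bounded, and its first three moments are $0,2,0$. Taylor's formula gives
\[
\bE[\psi(y_{t+1})-\psi(y_t)\mid\cF_t]=\eta(a_\pm-y_t)+O\big(\eta^2(1+y_t^4)\big).
\]
Average over $t$. The telescoping and martingale terms vanish in $L^1$ because $\psi$ is Lipschitz. The averages of $w_t$ and of $v_t$ also differ by a term that vanishes in $L^1$. Hence
\begin{equation}\label{eq:gibbs}
\limsup_T\bE|\overline v_T-\sqrt\eta\,a_\pm|\le C\eta^{3/2}\le CK^{-2}\rho^2\sqrt\eta,
\qquad a_\pm=\frac{\bE[Ye^{\mp\rho p(Y)}]}{\bE e^{\mp\rho p(Y)}} .
\end{equation}
Since $a_\pm=\mp\rho\,\bE[Yp(Y)]+O(\rho^2)$, part (a) follows.

In case (b), both signs give $a_\pm=\frac12\rho^2\,\bE[Yp(Y)^2]+O(\rho^3)$. The coefficient is positive because $p$ is supported in $(1,2)$. On the other hand, $f_+*\nu$ and $f_-*\nu$ are strongly convex. Their derivatives at $0$ sum to zero, since $f_++f_-=w^2$ and $\nu$ is centered. So at least one of them has a nonpositive minimizer. For that sign, (\ref{eq:gibbs}) proves (b) once $K$ is large and $\rho_0$ is small. \qed

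\subsection{Sharpness of Theorem \ref{thm:first}}
Proposition~\ref{prop:ex1}(a) gives an error of order $\gamma$ with $M=0$. For $\rho=K\sqrt\eta$, it gives an error of order $\eta$, which is the order of $MD_T^2$, with $\gamma=0$.

For the term $b$, take $f(w)=w^2/2$, and let $\epsilon(w)$ be $\sqrt{2+\sin w}$ times a uniform random sign. Then
\[
F(v)=\frac{v^2}2+\frac{\eta^2}2\Big(2+\sin\frac v{1-\eta}\Big),\qquad v_*=\arg\min F=-\frac{\eta^2}2(1+o(1)).
\]
With $H=F''(v_*)$ we may take $\gamma=0$ and $M=O(\eta^2)$, so $\limsup_TMD_T^2=O(\eta^3)$. Since $\bE v_t\to0$, we have $\liminf_T\bE|\overline v_T-v_*|\ge|v_*|$. The order $\eta^2$ of $b$ is therefore necessary.

\section{Example 2: The Threshold for Sharp Ripples}
\subsection{Problem setup}
In Example~\ref{ex2}, put $\phi_j=\bE e^{-ij\epsilon}=e^{ij}/(1+ij)$. Then $|\phi_1|,|\phi_2|<1$, and $\operatorname{Im}\phi_1=\sin(1-\pi/4)/\sqrt2>0$. We have
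\[
F(v)=\mathrm{const}+\tfrac12v^2-\gamma\eta\operatorname{Re}(\phi_1e^{iv/\eta}),\qquad |f''|\le1+\gamma/\eta\le2\gamma/\eta .
\]
The noise satisfies {\bf(A5)}, and {\bf(A6)} with $\chi=1/\sqrt2$. This verifies Setting~II.

\subsection{Proof of Proposition \ref{prop:ex2}}
The chain $w_t$ is Feller, and $\limsup_t\|w_t\|_{L^4}\le C\gamma$ by Proposition~\ref{prop:sgd}. Hence every subsequence of the time-averaged laws has a further subsequence that converges, with its first two moments, to an invariant law. Also $\bE v_t=\bE w_{t+1}$ and $|v_t|\le\frac32|w_t|$. It therefore suffices to consider an invariant $w$ with $S:=\|w\|_{L^2}\le C\gamma$, and to prove
\[
|\bE w|\ge c\gamma^2,\qquad S\le C(\sqrt\eta+\gamma^2).
\]

Put $s=w/\eta$ and $z=f'(w)=w+\gamma\sin s$, so that $\|z\|_{L^2}\le C\gamma$. One step maps $(w,s)$ to $(w-\eta(z+\epsilon),\,s-z-\epsilon)$. Apply invariance to $e^{2is}$, $we^{is}$ and $e^{is}$, and expand the exponentials in $z$. This gives
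\begin{align*}
(1-\phi_2)\,\bE e^{2is}&=O(\gamma),\\
(1-\phi_1)\,\bE[we^{is}]&=O(\gamma S+\eta),\\
(1-\phi_1)\,\bE e^{is}&=-i\phi_1\bE[ze^{is}]+O(\gamma^2).
\end{align*}
Since $\eta\le\gamma^2$, the first two equations imply
\[
\bE[ze^{is}]=\bE[we^{is}]+\gamma\,\frac{\bE e^{2is}-1}{2i}=\frac{i\gamma}2+O(\gamma^2).
\]
The third then gives $\bE e^{is}=\frac{\gamma\phi_1}{2(1-\phi_1)}+O(\gamma^2)$. Invariance of the mean says that $\bE z=0$. Hence
\[
\bE w=-\gamma\operatorname{Im}\bE e^{is}=-\frac{\operatorname{Im}\phi_1}{2|1-\phi_1|^2}\,\gamma^2+O(\gamma^3),
\]
which proves the first claim for small $\gamma_0$.

Invariance of the second moment gives $2\bE[wz]=\eta(\bE z^2+1)$. Therefore
\[
S^2=\bE[wz]-\gamma\operatorname{Im}\bE[we^{is}]\le C\eta+C\gamma^2S,
\]
and $S\le C(\sqrt\eta+\gamma^2)$. \qed

\section{Related Literature and Discussion}
\paragraph{Objective smoothing.}
The change of variables is due to \citet{kleinberg}. Condition {\bf(A4)} and the comparison of averaged SGD with the minimizer of $F$ are due to \citet{nitanda}, whose work is closest to ours. \citet{vardhan} and \citet{sato} also use smoothing by noise to prove convergence on nonconvex objectives.

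\paragraph{Bias expansions.}
\citet{dieuleveut} expand the stationary mean with remainder $O(\eta^2)$ for strongly convex objectives with five derivatives. On that class their remainder is smaller than ours. \citet{yu} give upper bounds on the bias of nonconvex SGD. \citet{liwu} identify the order-$\eta$ term, with remainder $o(\eta)$, for a fixed twice continuously differentiable drift. They allow several equilibria and need only two noise moments. Our bounds are uniform over objectives whose Hessians have no common modulus of continuity, and they allow $L$ to grow as $\eta\to0$.

\paragraph{Gaussian approximation.}
The Gaussian limit of the stationary law goes back to \citet{pflug}. \citet{wang}, \citet{seo} and \citet{zhangxie} give rates, also for Markovian noise. For contractive recursions with a quadratic linearization remainder, the last of these obtains the optimal $2$-Wasserstein error, which is $O(\eta)$ in our units. If the Hessian is Lipschitz, such a bound and (\ref{eq:sum}) already locate the mean within $O(\eta^{3/2})$, and we claim no new rate in that case. Under {\bf(A4)} alone, $R$ may have slope of order one near the origin, and the same argument gives only $O(\eta)$.

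\paragraph{Related phenomena.}
Averaging a nonlinear drift against a Gaussian is the idea behind statistical linearization \citep{caughey}. \citet{katsevich} prove a related gain in accuracy for the mean in Gaussian variational inference. The drift in Example~\ref{ex2} is a discrete-time form of the noise-induced transport, or ratchet effect, studied by \citet{luczka}.

\paragraph{Technical difference.}
Comparing chains through a Poisson equation is standard \citep{barbour,mattingly}, as is treating low and high frequencies separately in normal approximation \citep{br}. A direct comparison with the Gaussian chain leaves a third-order Taylor term of order $\eta L$, which is as large as the bias. Lemma~\ref{lem:poisson} removes this term by showing that it defines a contraction on band-limited functions. Lemma~\ref{lem:fourier} handles the remaining frequencies without a density for the noise. Its use of subadditivity follows the method of \citet{halasz}, and its exponent $n^3\eta^2$ is analogous to enhanced dissipation in shear flows \citep{bedrossian}.

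\end{document}
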